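# The sample cost of quantum state tomography with an arbitrary local measurement device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of many qudits is usually done by measuring each qudit with the same device. The number of samples this requires is understood for ideal, highly symmetric measurements, but real devices are noisy and biased. Here we determine it for every device with finitely many settings and outcomes. At high precision, a confidence region of trace-norm radius $\epsilon$ for $q$ qudits costs either $\Theta(\kappa^q/\epsilon^2)$ or $\Theta(\kappa^q/(\sqrt q\,\epsilon^2))$ samples. An optimisation on a single qudit gives $\kappa$ and decides which law holds. The optimum is reached by independent random settings, linear inversion and an explicit ellipsoid, while the lower bound allows adaptive settings and arbitrary estimators. For a large class of devices we show that the rate $\kappa$ persists at constant precision.

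## I. Introduction

A confidence region for quantum state tomography should be small, easy to report, and available for the measurement that was actually performed. De Gois and Kleinmann [1] constructed spheres and ellipsoids that can be computed for any measurement. They established an optimal sample cost for global structured measurements, by converting a Hilbert–Schmidt radius into a trace-norm radius. They also asked how to choose the left-inverse and how to distribute the samples among the settings.

This suggests a question about all other measurements. Given an arbitrary single-qudit device, how many samples does tomography of $q$ qudits require, and is some ellipsoid always optimal?

For the ideal Pauli bases, the upper bound $O(q\,12^q/\epsilon^2)$ [2] was improved to $O(10^q/\epsilon^2)$ [1, 3, 4]. The closest result to ours is the lower bound $\Omega(10^q/(\sqrt q\,\epsilon^2))$ of Acharya, Dharmavarapu, Liu and Yu [5]. It covers all single-qubit measurements, and therefore does not capture the additional cost of an imperfect device. Recovery guarantees are known for noisy measurements [6]. Fisher-information formulas for the high-precision cost of estimating a list of observables were obtained in Ref. [7], and optimal left-inverses are studied in Refs. [8]. These involve optimisations over the whole system. To our knowledge, the growth rate in $q$ for a general device has not been identified.

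We give this rate, and the polynomial correction to it. The optimal region is again an ellipsoid, but in general it is not a sphere. Its shape is fixed by one state of a single qudit.

## II. Local tomography and its sample cost

A *device* is a finite list of measurements $(E_{a|s})_a$ on $\mathbb C^d$, $d\ge2$, with settings $s$ and finitely many outcomes $a$. The effects are nonzero and together span the Hermitian matrices. We abbreviate $j=(a,s)$.

An experiment processes $N$ copies of an unknown $q$-qudit state $\rho$, one after the other, and measures each qudit once with the device. The order of the qudits and the settings may be random and may depend on all earlier outcomes, including those from the same copy. The *sample cost* $N_q(\epsilon)$ is the least $N$ for which some experiment has a confidence region of level $2/3$ that always lies in a trace-norm ball of radius $\epsilon$. Throughout, $c$ and $C$ are positive constants that depend only on the device and may change from line to line.

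A *configuration* consists of three single-qudit objects:

- a distribution $w$ on the settings, where we write $w_j=w_s$;
- a left-inverse, that is, Hermitian matrices $Z_j$ with $\sum_jw_j\operatorname{tr}(E_jX)Z_j=X$ for all $X$;
- a full-rank state $\omega$.

With $\|X\|_\omega^2=\operatorname{tr}(X\omega^{-1/2}X\omega^{-1/2})$, we define

$$
\kappa=\min_{w,Z,\omega}\|V\|_\infty,\qquad V=\sum_jw_j\|Z_j\|_\omega^2\,E_j. \tag{1}
$$

The minimum is attained (App. A.2). We call the device *balanced* if it is attained at $\omega=\mathbb 1/d$, and set

$$
T_q=\begin{cases}\kappa^q&\text{for a balanced device,}\\ \kappa^q/\sqrt q&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *Let $\lambda$ be the ratio of the smallest to the largest eigenvalue of an optimal $\omega$. For every device and every $q$,*

$$
c\,\frac{T_q}{\epsilon^2}\le N_q(\epsilon)\le C\,\frac{T_q}{\epsilon^2}.
$$

*The upper bound holds for all $0<\epsilon\le1$ and is attained by the ellipsoid of Sec. III. The lower bound holds for $\epsilon\le c\,q^{-3/4}\lambda^{q/4}$.*

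The restriction on $\epsilon$ can often be lifted. Call a qubit device *axial* if a rotation of the Bloch sphere by $2\pi/k$, for some $k\ge3$, only relabels its settings and outcomes. Examples are the Pauli bases after amplitude damping, and the Pauli bases with a common readout error.

**Theorem 2.** *If the device is balanced or axial, then for all $\epsilon\le c$,*

$$
N_q(\epsilon)\ge c\,\frac{T_q}{\epsilon^2}\,(1+q\epsilon^2)^{-\log_d\kappa}.
$$

*In particular, $N_q(\epsilon)^{1/q}\to\kappa$ at fixed $\epsilon$. The last factor can be omitted if $\mu<\kappa$, where $\mu$ is the single-qudit quantity in Eq. (B5).*

## III. Constructing the confidence region

Fix a configuration and draw all settings independently from $w$. A copy with results $\mathbf j=(j_1,\dots,j_q)$ contributes $Z_{\mathbf j}=\bigotimes_kZ_{j_k}$. The average $\hat\rho$ of the $N$ contributions is an unbiased estimate of $\rho$.

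Let $\Omega=\omega^{\otimes q}$, with eigenvalues $\Omega_x$. In its product eigenbasis, consider the Bures norm

$$
\|X\|_{\rm Bu}^2=\sum_{x,y}\frac{2\,|X_{xy}|^2}{\Omega_x+\Omega_y}.
$$

It obeys the known inequalities [9]

$$
\|X\|_1\le\|X\|_{\rm Bu}\le\|X\|_\Omega. \tag{2}
$$

The first is the Cauchy–Schwarz inequality for $\operatorname{tr}(X\operatorname{sgn}X)$, and the second compares the arithmetic and geometric means.

Our region is $C_\omega=\{\rho:\|\rho-\hat\rho\|_{\rm Bu}\le r\}$. To specify $r$, let $x,y$ label eigenvectors of $\omega$ and put

$$
h_{xy}=\log\frac{\omega_x}{\omega_y},\qquad V_{xy}=\sum_jw_j\frac{|(Z_j)_{xy}|^2}{\sqrt{\omega_x\omega_y}}\,E_j,\qquad V(t)=\sum_{x,y}\cos(th_{xy})V_{xy}.
$$

For every state, entangled or not, $\mathbb E\|Z_{\mathbf j}\|_{\rm Bu}^2$ is at most

$$
\sigma^2=\int_{-\infty}^{\infty}\frac{\|V(t)\|_\infty^q}{\cosh\pi t}\,dt, \tag{3}
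$$

and $\sigma^2\le CT_q$ for an optimal configuration (App. A.1). Hence $C_\omega$ has level $1-\delta$ for

$$
r=\min\left\{\frac{\sigma}{\sqrt{N\delta}},\ \ \sigma\sqrt{\frac{2\log(8/\delta)}N}+\frac{2L\log(8/\delta)}{3N}\right\}, \tag{4}
$$

where $L=2\max_{w_j>0}\|Z_j\|_\omega^q$. The first value comes from Markov's inequality. The second comes from the vector Bernstein inequality [1, Corollary 2]: the mean of $N$ independent centred vectors, with second moments at most $\sigma^2$ and norms at most $L$, has norm at least $r$ with probability at most $8\exp[-Nr^2/(2\sigma^2+2Lr/3)]$. Equations (2) and (4) give the upper bound in Theorem 1.

Two norms appear because the Bures norm is not multiplicative under tensor products. Its weights are those of the multiplicative norm $\|\cdot\|_\Omega$, times $1/\cosh(S/2)$ with $S=\log(\Omega_x/\Omega_y)$. Unless $\omega=\mathbb 1/d$, the quantity $S$ behaves as a symmetric random walk with $q$ steps. The factor $1/\sqrt q$ is the probability that this walk ends near zero.

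## IV. Usage

The shape and the radius of the region need only single-qudit computations.

1. Choose a configuration with small $\|V\|_\infty$. For fixed $w$ this is a convex problem, by Lieb's convexity theorem [10]. Any configuration gives a valid region, and Lemma 4 certifies optimality.
2. Measure with settings drawn from $w$, and compute $\hat\rho$.
3. Evaluate Eqs. (3) and (4).
4. Report $\hat\rho$, the $d\times d$ matrix $\omega$, and $r$.

The semiaxis along the matrix element $(x,y)$ has Hilbert–Schmidt length $r\sqrt{(\Omega_x+\Omega_y)/2}$. As in Ref. [1], membership in the region is a second-order cone constraint.

## V. Performance analysis

The table lists three families, derived in App. C. Here $P_1,P_2,P_3$ are the Pauli matrices.

| Device | $\kappa$ | $T_q$ |
|---|---|---|
| Symmetric measurement of rank $k$ [1] | $1+k(d^2-1)^2/(d-k)$ | $\kappa^q$ |
| Reduced contrast, $\frac12(\mathbb 1\pm\eta_sP_s)$ | $1+(\sum_s1/\eta_s)^2$ | $\kappa^q$ |
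| Biased readout, $\frac12[(1\pm b)\mathbb 1\pm\eta P_s]$, $b\ne0$ | Eq. (5) | $\kappa^q/\sqrt q$ |

For the symmetric measurements $\mu<\kappa$. The sphere $C_A$ of Ref. [1] is therefore optimal for all of them, up to a constant, already at constant $\epsilon$. The same holds for the three ideal Pauli bases, where $\kappa=10$ and $\mu=6$. For that device, the factor $1/\sqrt q$ in the bound of Ref. [5] can thus be removed.

In contrast, such a factor is really present under any readout bias. In that case

$$
\kappa=\min_{|u|<1}\max_{|z|\le1}\left\{1+\frac{(z-u)^2}{1-u^2}+\frac{3-(\sqrt3\,b+\eta z)^2}{\eta^2}\left[\frac1{1-u^2}+\frac2{\sqrt{1-u^2}}\right]\right\}. \tag{5}
$$

With a product left-inverse, the trace-norm guarantee of $C_A$ has the rate $d\max_j\|Z_j\|^2_{\rm HS}$. This is at least $\|V\|_\infty$ at $\omega=\mathbb 1/d$. For every unbalanced device, that guarantee is therefore exponentially suboptimal. The difference in rate can be small: $b=0.2$ and $\eta=0.8$ give $\kappa\approx15.31$, against $15.34$ at $u=0$. For a qudit device that poorly separates two of its levels, the rate improves by a factor approaching at least $d/2$ (App. C).

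## VI. Conclusions

A single-qudit optimisation determines the high-precision sample cost of any local device, up to a factor independent of $q$ and $\epsilon$. Adaptivity, correlated settings and nonlinear estimators gain at most such a factor over one ellipsoid.

Two points remain open. For devices that are neither balanced nor axial, our matching lower bound needs exponentially small $\epsilon$, and we do not know whether positivity of the state lowers the rate at constant $\epsilon$. We also do not know whether the polynomial loss in Theorem 2 ever occurs.

## Appendix A: The region and its optimal parameters

Section A.1 bounds the radius of the region. Section A.2 derives the optimality conditions on which the lower bound rests.

In Appendices A and B we fix a minimiser and define $T_q$ according to whether its $\omega$ equals $\mathbb 1/d$. Both bounds of Theorem 1 are proved for each minimiser, so all minimisers give the same $T_q$.

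### A.1 The variance

**Lemma 3.** *For every state, $\mathbb E\|Z_{\mathbf j}\|^2_{\rm Bu}\le\sigma^2\le CT_q$.*

*Proof.* With $S=\sum_kh_{x_ky_k}$,

$$
\frac2{\Omega_x+\Omega_y}=\frac1{\sqrt{\Omega_x\Omega_y}\,\cosh(S/2)},\qquad \frac1{\cosh(S/2)}=\int\frac{e^{itS}}{\cosh\pi t}\,dt. \tag{A1}
$$

Since $V_{xy}=V_{yx}$, this gives $\mathbb E\|Z_{\mathbf j}\|^2_{\rm Bu}=\int\operatorname{tr}[\rho V(t)^{\otimes q}]\,dt/\cosh\pi t\le\sigma^2$. If $\omega=\mathbb 1/d$, then $V(t)=V$ and $\sigma^2=\kappa^q$.

Otherwise, we claim that

$$
\sum_{h_{xy}\ne0}V_{xy}\succ0. \tag{A2}
$$

Indeed, if $V_{xy}\phi=0$, then $w_j(Z_j)_{xy}E_j\phi=0$ for all $j$. The $(x,y)$ entry of the left-inverse identity for $X=|\phi\rangle\langle y|$ then gives $\phi_x=0$. Every $x$ has a partner $y$ with $h_{xy}\ne0$, which proves the claim.

As $1\pm\cos\theta\ge\frac12\sin^2\theta$, it follows that $V\pm V(t)\succeq c\min_h\sin^2(th)\,\mathbb 1$, where $h$ runs over the nonzero $h_{xy}$. Therefore

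$$
\|V(t)\|_\infty^q\le\kappa^q\sum_he^{-cq\sin^2(th)}.
$$

Each exponential has integral at most $C/\sqrt q$ over any unit interval. Summing these intervals against $1/\cosh\pi t$ proves the lemma. ∎

### A.2 Optimality conditions

Condition (c) below is a version of the equivalence theorem of optimal experimental design [11].

**Lemma 4.** *The minimum in Eq. (1) is attained. For each minimiser there is a state $\tau$ such that, with $p_j=\operatorname{tr}(E_j\tau)$, $A_j=\sqrt{w_jp_j}\,Z_j$ and $\Sigma X=\sum_jA_j\operatorname{tr}(A_jX)$:*

*(a) $\sum_jA_j\omega^{-1/2}A_j=\kappa\,\omega^{3/2}$;*

*(b) $\Sigma E_j=p_jZ_j$ if $w_j>0$, and $\Sigma E_j=0$ if $p_j=0$;*

*(c) $\sum_a\|\Sigma E_{a|s}\|_\omega^2/p_{a|s}\le\kappa$ for every setting $s$, where $0/0=0$.*

*Proof.* We use the variables $G_j=w_jZ_j$. The admissible pairs $g=(G,w)$ form a convex set. The operator $V(g,\omega)=\sum_j\|G_j\|^2_\omega E_j/w_j$ is convex in $g$ in the operator order, and smooth in $\omega$.

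A bound on $\|V\|_\infty$ gives $\|G_j\|^2_{\rm HS}\le\|G_j\|^2_\omega\le Cw_j$. It also bounds $\operatorname{tr}\omega^{-1}=\|\mathbb 1\|_\omega^2$, because $\mathbb 1=\sum_j\operatorname{tr}(E_j)G_j$. Compactness and lower semicontinuity yield a minimiser $(g_*,\omega)$, with operator $V_*$.

For admissible $g$ and traceless Hermitian $D$, put

$$
W(g,D)=V(g,\omega)-V_*+\tfrac{d}{dt}V(g_*,\omega+tD)\big|_{t=0}.
$$

By convexity, $V(g_*+t(g-g_*),\omega+tD)\preceq V_*+tW+O(t^2)$ for small $t>0$. Minimality therefore implies

$$
\max_\tau\operatorname{tr}[\tau W(g,D)]\ge0, \tag{A3}
$$

where $\tau$ ranges over the states on the top eigenspace of $V_*$. The trace is linear in $\tau$ and convex in $(g,D)$. By the minimax theorem, a single $\tau$ works for all $(g,D)$. It satisfies $\sum_j\|A_j\|_\omega^2=\operatorname{tr}(\tau V_*)=\kappa$.

Take $g=g_*$. Then $Y=\omega^{-1/2}$ is a stationary point of $\sum_j\operatorname{tr}(A_jYA_jY)$ under the constraint $\operatorname{tr}Y^{-2}=1$. Thus $\sum_jA_jYA_j\propto Y^{-3}$. Taking the trace against $Y$ fixes the constant and gives (a).

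Take $D=0$. Then $g_*$ minimises the convex function $\sum_jp_j\|G_j\|_\omega^2/w_j$ under the linear left-inverse constraint. There are feasible points with all $w_s>0$, so a Lagrange multiplier exists. We write it as a linear map $\Gamma$, so that the minimiser also minimises

$$
\sum_jw_j\left[p_j\|Z_j\|^2_\omega-2\langle Z_j,\Gamma E_j\rangle_\omega\right]
$$

over all distributions $w$ and all Hermitian $Z_j$. Minimising over $Z$ gives (b) with $\Gamma$ in place of $\Sigma$. It leaves $-\sum_sw_sc_s$, where $c_s=\sum_a\|\Gamma E_{a|s}\|_\omega^2/p_{a|s}$. Minimising over $w$ gives $\max_sc_s=\sum_sw_sc_s=\kappa$.

Finally, the adjoint of the left-inverse identity is $X=\sum_jw_jE_j\operatorname{tr}(Z_jX)$. Applying $\Gamma$ to it shows that $\Gamma=\Sigma$. ∎

We record three consequences.

- By (b), $\Sigma\mathbb 1=\sum_jw_jp_jZ_j=\tau$.
- Fix $\psi\ne0$ in the support of $\tau$. Since $p_j=0$ implies $E_j\psi=0$, the left-inverse identity puts every $|\phi\rangle\langle\psi|$ in the complex span of the $A_j$.
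- In particular, the $Z_j$ with $w_jp_j>0$ are not all equal. Strict convexity gives $\kappa>\|\tau\|_\omega^2\ge1$.

*Remark A.1.* The proof of the lower bound uses minimality only through (a)–(c). Suppose a configuration satisfies them with $\kappa'=\|V\|_\infty$ in place of $\kappa$. Then $c\kappa'^q/\sqrt q\le C\kappa^q$ for all $q$, so $\kappa'=\kappa$. The conditions are thus also sufficient.

*Remark A.2.* For an axial device, the minimiser and $\tau$ can be chosen invariant under the finite group generated by the rotation and its relabelling. To see this, minimise over invariant configurations only. The left side of Eq. (A3) is convex and invariant in $(g,D)$, and nonnegative on invariant pairs. By averaging, it is nonnegative on all pairs. The rest of the proof then applies, $\tau$ may be replaced by its group average, and Remark A.1 gives optimality.

## Appendix B: Lower bounds

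We perturb a fixed state by the Gaussian matrix

$$
\xi=\sum_{\mathbf j}g_{\mathbf j}\,A_{j_1}\otimes\dots\otimes A_{j_q},
$$

where the $g_{\mathbf j}$ are independent standard normal variables. Its covariance is $\Sigma^{\otimes q}$. Section B.1 shows that $\xi$ is large in trace norm. Sections B.2 and B.3 show that the device learns little about it, and Section B.4 treats constant precision.

### B.1 Trace norm of the perturbation

The numbers $\pi(x,y)=\operatorname{tr}(\tau V_{xy})/\kappa$ form a symmetric probability distribution, and

$$
\frac{\mathbb E|\xi_{xy}|^2}{\sqrt{\Omega_x\Omega_y}}=\kappa^q\prod_k\pi(x_k,y_k). \tag{B1}
$$

Under $\pi^{\otimes q}$, the sum $S=\sum_kh_{x_ky_k}$ is a symmetric random walk with bounded steps. It satisfies

$$
\kappa^q\,\mathbb P[|S|\le1]\ge cT_q. \tag{B2}
$$

This is trivial for $\omega=\mathbb 1/d$. Otherwise, for even $q$, split $S$ into two independent halves distributed as $S'$. Then $\mathbb P[|S|\le1]\ge\sum_n\mathbb P[n\le S'<n+1]^2\ge c/\sqrt q$, by the Chebyshev and Cauchy–Schwarz inequalities. For odd $q$, require one step to vanish. This has positive probability, because $\tau=\sum_jw_jp_jZ_j$ has a nonzero diagonal. For qubits, the same argument with lattice points in place of intervals gives Eq. (B2) for the event $S=0$.

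It is known that the trace norm of a Gaussian matrix is governed by weighted Euclidean norms [12]. We need its precise order for a tensor power, and use the fourth-moment method.

**Lemma 5.** $\mathbb E\|\xi\|_1\ge c\sqrt{T_q}$.

*Proof.* Partition the real line into intervals $[\log\gamma_k,\log\gamma_k+2)$, and let $\Pi_k$ be the corresponding spectral projectors of $\log\Omega$. By averaging over shifts, choose the partition so that $\log\Omega_x$ and $\log\Omega_y$ share an interval with probability at least $\frac12\mathbb P[|S|\le1]$. Put

$$
X=\sum_k\gamma_k^{-1}\Pi_k\xi\Pi_k,\qquad Q=\mathbb EX^2,\qquad\varphi(Y)=\sum_k\gamma_k\operatorname{tr}(\Pi_kY).
$$

The functional $\varphi$ is a trace on block-diagonal matrices, with $\varphi(\mathbb 1)\le1$. Pinching gives $\|\xi\|_1\ge\varphi(|X|)$. Wick's formula and the Cauchy–Schwarz inequality give $\mathbb E\varphi(X^4)\le3\varphi(Q^2)$. By Hölder's inequality,

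$$
\mathbb E\varphi(|X|)\ge\frac{\varphi(Q)^{3/2}}{\sqrt{3\varphi(Q^2)}}. \tag{B3}
$$

Equations (B1) and (B2) give $\varphi(Q)\ge cT_q$. It remains to show that $\varphi(Q^2)\le CT_q^2$.

Let $K_j=\kappa^{-1/2}\omega^{-1/4}A_j\omega^{-3/4}$ and $\Psi(Y)=\sum_jK_j^\dagger YK_j$. By Lemma 4(a), $\Psi$ is unital. Moreover,

$$
\mathbb E\,\xi\,\Omega^{-1/4}\Pi_k\Omega^{-1/4}\xi=\kappa^q\,\Omega^{3/4}\Psi^{\otimes q}(\Pi_k)\,\Omega^{3/4}. \tag{B4}
$$

On block $k$, the matrix $\Omega$ lies between $\gamma_k$ and $e^2\gamma_k$. The Hilbert–Schmidt norm is monotone on positive matrices, so

$$
\|\Pi_kQ\|_{\rm HS}\le C\kappa^q\,\|\Pi_k\Psi^{\otimes q}(\Pi_k)\Pi_k\|_{\rm HS}.
$$

For $\omega=\mathbb 1/d$ there is only one block, and we are done.

Otherwise, let $H=\log\omega$ and $U_t=\Psi(e^{itH})$. Then $U_t^\dagger U_t=\mathbb 1-t^2\Delta+O(t^3)$, where

$$
\Delta=\Psi(H^2)-\Psi(H)^2=\sum_j\big(HK_j-K_j\Psi(H)\big)^\dagger\big(HK_j-K_j\Psi(H)\big).
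$$

Suppose $\Delta=0$. Then $HK=K\Psi(H)$ for all $K$ in the span of the $K_j$. This span contains $|\phi\rangle\langle\psi|\omega^{-3/4}$ for every $\phi$. Every vector would then be an eigenvector of $H$, contrary to $\omega\ne\mathbb 1/d$. Hence $\Delta\neq0$, and there is $t_0\in(0,1]$ with

$$
\operatorname{tr}(\omega U_t^\dagger U_t)\le e^{-ct^2}\quad\text{for }|t|\le t_0.
$$

The Fejér kernel $f(y)=\int_{-t_0}^{t_0}(1-|t|/t_0)e^{ity}dt$ is nonnegative, and at least $c$ on $[0,2]$. Thus $\Pi_k\preceq Cf(\log\Omega-\log\gamma_k)$, which gives

$$
\|\Pi_k\Psi^{\otimes q}(\Pi_k)\Pi_k\|_{\rm HS}\le C\int_{-t_0}^{t_0}\|U_t^{\otimes q}\Pi_k\|_{\rm HS}\,dt.
$$

Using Minkowski's inequality and $\sum_k\gamma_k\Pi_k\preceq\Omega$, we conclude that

$$
\varphi(Q^2)^{1/2}\le C\kappa^q\int_{-t_0}^{t_0}\big[\operatorname{tr}(\omega U_t^\dagger U_t)\big]^{q/2}dt\le\frac{C\kappa^q}{\sqrt q}.\qquad∎
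$$

### B.2 From a Gaussian perturbation to a sample cost

The next lemma uses the integration by parts behind the van Trees inequality [13]. In it, $\xi$ is any centred Gaussian Hermitian matrix, with covariance $\Lambda$. The states $\bar\tau$ and $\Omega\succ0$ are arbitrary, the Bures norm refers to $\Omega$, and $R$ is a linear contraction for this norm.

**Lemma 6.** *Let $0<\beta\le1$, $v\ge16/\beta$ and $K\ge1$. Assume:*

*(i) $\mathbb E\|\xi\|_1\ge\beta v$, $\ \mathbb E\|\xi\|_{\rm Bu}^2\le v^2$ and $\mathbb E(\operatorname{tr}\xi)^2\le1$;*

*(ii) $\mathbb E\|\xi-R\xi\|_{\rm Bu}\le\beta v/8$;*

*(iii) $\sum_\ell\|R\Lambda F_\ell\|^2_{\rm Bu}/\operatorname{tr}(F_\ell\bar\tau)\le v^2$ for every measurement $(F_\ell)$ that the experiment can perform on one copy, with a zero numerator whenever the denominator is zero;*

*(iv) $\mathbb E\|\Omega^{-1/2}\xi\Omega^{-1/2}\|_\infty\le Kv$.*

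*Then $N_q(\epsilon)\ge c_\beta v^2/\epsilon^2$ for $\epsilon\le c_\beta/K$, where $c_\beta>0$ depends only on $\beta$.*

*Proof.* Put $\delta=(\beta/56)^2$ and $t=48\epsilon/(\beta v)$. Repeat an optimal experiment, and select a centre that is within $2\epsilon$ of a majority of the centres. This gives an estimator with error at most $3\epsilon$ and failure probability at most $\delta$. It uses $N\le C_\beta N_q(\epsilon)$ copies.

Let the unknown state be

$$
\rho_\xi=\tfrac12(\bar\tau+\Omega)+t\,(\xi-\bar\tau\operatorname{tr}\xi)
$$

whenever $\nu(\xi)=4t\,(|\operatorname{tr}\xi|+\|\Omega^{-1/2}\xi\Omega^{-1/2}\|_\infty)$ is at most $1$. In that case $\rho_\xi\succeq(\bar\tau+\Omega)/4$. If $\nu>1$, let the state be $\Omega$. By (i) and (iv), $\mathbb E\nu\le8tKv$, which is at most $\delta$ if $c_\beta$ is small enough. Let $\mathcal D$ be the data and $\bar\xi=\mathbb E[\xi|\mathcal D]$.

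*The posterior mean is small.* Write $\xi=\Lambda^{1/2}\theta$ with $\theta$ standard Gaussian. Let $\chi=\max(1-\nu,0)$, and let $\mathcal L$ be the likelihood. Gaussian integration by parts in $\theta$ gives

$$
\mathbb E[\chi\xi|\mathcal D]=\mathbb E\big[\Lambda^{1/2}\nabla\chi+\chi\,\Lambda^{1/2}\nabla\log\mathcal L\,\big|\,\mathcal D\big].
$$

A seminorm of $\theta$ has Lipschitz constant at most $\sqrt{\pi/2}$ times its mean. Hence $|\nabla\chi|\le2\delta$, and (i) gives $\|\Lambda^{1/2}\nabla\chi\|_{\rm Bu}\le2\delta v$.

For fixed $\xi$ with $\nu<1$, the vector $R\Lambda^{1/2}\nabla\log\mathcal L$ is a sum of $N$ martingale differences. With $p_\ell=\operatorname{tr}(F_\ell\bar\tau)$, each has conditional second moment

$$
t^2\sum_\ell\frac{\|R\Lambda(F_\ell-p_\ell\mathbb 1)\|^2_{\rm Bu}}{\operatorname{tr}(F_\ell\rho_\xi)}\le4t^2\sum_\ell\frac{\|R\Lambda F_\ell\|^2_{\rm Bu}}{p_\ell}\le4t^2v^2.
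$$

Here we used $\rho_\xi\succeq\bar\tau/4$ and bounded a variance by a second moment. Also, $(1-\chi)^2\le\nu$ gives $\mathbb E\|(1-\chi)\xi\|_{\rm Bu}\le v\sqrt\delta$. Splitting $\xi=(\xi-R\xi)+(1-\chi)R\xi+\chi R\xi$, we obtain

$$
\mathbb E\|\bar\xi\|_1\le v\big(\beta/8+\sqrt\delta+2\delta+2t\sqrt N\big).
$$

*The posterior mean is accurate.* Let $\xi'$ be a second draw from the posterior, conditionally independent of $\xi$. Except with probability $4\delta$, both draws have $\nu\le1$ and both states are within $3\epsilon$ of the estimate. On that event, $\|\xi-\xi'\|_1\le6\epsilon/t+|\operatorname{tr}\xi|+|\operatorname{tr}\xi'|$. Jensen's inequality, and Cauchy–Schwarz on the exceptional event, give

$$
\mathbb E\|\xi-\bar\xi\|_1\le\mathbb E\|\xi-\xi'\|_1\le6\epsilon/t+2+4v\sqrt\delta\le v\big(\beta/4+4\sqrt\delta\big).
$$

Adding the two bounds and using (i) yields $\beta\le\beta/2+2t\sqrt N$. Thus $N\ge\beta^2/(16t^2)$, which is the claim. ∎

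### B.3 Proof of the lower bound in Theorem 1

For bounded $q$, both theorems reduce to the bound $c/\epsilon^2$ for estimating the bias of a coin. We therefore take $q$ large. We apply Lemma 6 with $\Lambda=\Sigma^{\otimes q}$, $\bar\tau=\tau^{\otimes q}$, $\Omega=\omega^{\otimes q}$ and $v^2=CT_q$.

*Condition (i).* The first part is Lemma 5. The second is Lemma 3 for the state $\bar\tau$. The third follows from $\Sigma\mathbb 1=\tau$.

*Condition (ii).* If $\omega=\mathbb 1/d$, let $R$ be the identity. Otherwise, by Eq. (A2), a step of the walk is nonzero with some probability $2\vartheta>0$. Let $R$ delete the matrix entries $(x,y)$ for which fewer than $\vartheta q$ of the $h_{x_ky_k}$ are nonzero. Equation (B1) and Hoeffding's inequality give $\mathbb E\|\xi-R\xi\|^2_{\rm Bu}\le\kappa^qe^{-2\vartheta^2q}$, which suffices.

*Condition (iii).* Every product $Y=\bigotimes_kY_k$ of Hermitian matrices obeys

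$$
\|RY\|^2_{\rm Bu}\le C\,\frac{T_q}{\kappa^q}\prod_k\|Y_k\|^2_\omega.
$$

This is immediate for $\omega=\mathbb 1/d$. Otherwise, exchanging $x_k$ with $y_k$ preserves $|(RY)_{xy}|^2/\sqrt{\Omega_x\Omega_y}$ and changes the sign of one step of $S$. We may therefore average $1/\cosh(S/2)$ in Eq. (A1) over independent signs. By the Littlewood–Offord–Erdős inequality [14], a randomly signed sum with $n$ terms of modulus at least $h$ lies in any open interval of length $2h$ with probability at most $n^{-1/2}$. Here $n\ge\vartheta q$, so the average is at most $C/\sqrt q$, as required.

A measurement on one copy is a decision tree. Its effects are $F_\ell=\alpha_\ell\bigotimes_kE_{j_k}$, where $\alpha_\ell$ is the product of the probabilities of the choices leading to leaf $\ell$. The sum in (iii) is thus at most

$$
C\,\frac{T_q}{\kappa^q}\sum_\ell\alpha_\ell\prod_k\frac{\|\Sigma E_{j_k}\|_\omega^2}{p_{j_k}}\le CT_q.
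$$

For the last step, sum from the leaves to the root and use Lemma 4(c) at each measurement. Vanishing denominators are covered by Lemma 4(b).

*Condition (iv).* Put $B_j=\omega^{-1/2}A_j\omega^{-1/2}$. Lemma 4(a) reads $\sum_jB_j\omega^{1/2}B_j=\kappa\omega^{1/2}$, so $\|\sum_jB_j^2\|_\infty\le\kappa/\sqrt\lambda$. A centred Gaussian Hermitian matrix $X$ of size $D$ satisfies $\mathbb E\|X\|_\infty\le\sqrt{2\log(2D)\|\mathbb EX^2\|_\infty}$ [15]. Hence (iv) holds with $K=Cq^{3/4}\lambda^{-q/4}$. ∎

### B.4 Proof of Theorem 2

We use a minimiser with $\omega=\mathbb 1/d$ if there is one, and otherwise the invariant minimiser of Remark A.2. Define

$$
\mu=\max\Big\{\sum_j\operatorname{tr}(B_jY)^2:\ Y=Y^\dagger,\ \|Y\|_{\rm HS}=1\Big\}. \tag{B5}
$$

*Pinching the perturbation.* Let $\Pi_k$ now be the exact eigenprojectors of $\Omega$, and $\mathcal P(Y)=\sum_k\Pi_kY\Pi_k$. This map commutes with $\Sigma^{\otimes q}$. In the balanced case it is the identity. In the axial case, $\Sigma$ commutes with a rotation by $2\pi/k$. Since $k\ge3$, its eigenvalues $1$ and $e^{\pm2\pi i/k}$ on the space of matrices are distinct, so $\Sigma$ commutes with every rotation about the same axis. The map $\mathcal P$ is the average of these rotations, applied to all qubits together.

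We replace $\xi$ by $\mathcal P\xi$, whose covariance is $\mathcal P\Sigma^{\otimes q}$. Since $\mathcal P$ only deletes off-diagonal entries, conditions (ii), (iii) and the last two parts of (i) persist. Put $X=\Omega^{-1}\mathcal P\xi$. By Eq. (B4),

$$
Q=\mathbb EX^2=\kappa^q\sum_k\Pi_k\Psi^{\otimes q}(\Pi_k)\Pi_k,\qquad \operatorname{tr}(\Omega Q)=\kappa^q\,\mathbb P[S=0]\ge cT_q.
$$

We claim that $\|Q\|_\infty\le CT_q$. This is clear in the balanced case. In the axial case, say $\omega_0>\omega_1$. By symmetry, $\Psi$ preserves diagonal matrices. On them it describes a classical channel that flips the bit $x$ with probability $f_x=\pi(0,1)/\omega_x$, where $0<f_0<f_1\le1$. Thus $Q/\kappa^q$ is diagonal, and its entry at a given string is the probability that the channel preserves the Hamming weight of that string.

If the string has at least $f_1q/4$ zeros, this probability is at most $C/\sqrt q$, the largest atom of the binomial number of flipped zeros. Otherwise, fewer than $f_1q/4$ of the ones may flip, although at least $3f_1q/4$ flip on average. This is exponentially unlikely, and the claim follows.

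Equation (B3) with $\varphi=\operatorname{tr}(\Omega\,\cdot)$ now gives the first part of (i). It remains to bound $\mathbb E\|X\|_\infty$ for (iv).

*The case $\mu<\kappa$.* As in Ref. [5], we use intrinsic freeness [16]: a centred Gaussian Hermitian matrix of size $D$ satisfies

$$
\mathbb E\|X\|_\infty\le2\|\mathbb EX^2\|_\infty^{1/2}+C\,\|\mathbb EX^2\|_\infty^{1/4}\,\|\operatorname{Cov}X\|_\infty^{1/4}(\log D)^{3/4}.
$$

Here $\|\operatorname{Cov}X\|_\infty\le\mu^q$, so (iv) holds with constant $K$.

*The general case.* We reserve $m\le q/2$ qudits and put $n=d^m$. Write the matrix $X$ for the other $q-m$ qudits as $\sum_ig_iY_i$. Following the construction of Haagerup and Thorbjørnsen [17], replace it by

$$
X'=\sum_iH_i\otimes Y_i,
$$

where the $H_i$ are independent $n\times n$ GUE matrices with $\mathbb EH_i^2=\mathbb 1$. Tensor both $\Omega$ and $\bar\tau$ for the $q-m$ qudits with $\mathbb 1/n$, and use the perturbation $\Omega X'$.

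Each reserved qudit contributes the covariance $d^{-3}\,\mathrm{id}$. Its factor in the tree sum for (iii) is $d^{-4}\sum_a\operatorname{tr}(E_{a|s}^2)/\operatorname{tr}E_{a|s}\le1$. The second moments in the Bures norm are unchanged, the variance of the trace does not increase, and $\mathbb EX'^2=\mathbb 1\otimes Q$. Hence (i)–(iii) hold with $v^2=CT_{q-m}$, uniformly in $m$.

By Wick's formula, $\mathbb E\operatorname{tr}X'^{2q}$ is a sum over pairings of a GUE factor times a factor built from the $Y_i$. The GUE factors are nonnegative and sum to $\mathbb E\operatorname{tr}H_1^{2q}$. By Buchholz's inequality [18], each of the other factors has modulus at most $\operatorname{tr}Q^q$. Gaussian concentration gives $(\mathbb E\|H_1\|_\infty^{2q})^{1/2q}\le C(1+\sqrt{q/n})$. Therefore

$$
\mathbb E\|X'\|_\infty\le\big(d^q\,\|Q\|_\infty^q\,\mathbb E\|H_1\|_\infty^{2q}\big)^{1/2q}\le C\big(1+\sqrt{q/n}\big)\,v.
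$$

Lemma 6 thus applies when $\epsilon(1+\sqrt{q/n})\le c_1$, for a constant $c_1$. For $\epsilon\le c_1/2$, take the least $m\ge0$ with $d^m\ge4q\epsilon^2/c_1^2$. Then $n\le C(1+q\epsilon^2)$, and $m\le q/2$ for large $q$. The theorem follows from $T_{q-m}\ge n^{-\log_d\kappa}\,T_q$. ∎

## Appendix C: Explicit devices

*Symmetric measurements.* Let $M$ be the measurement map and $n$ the number of outcomes. By Ref. [1], $M^\dagger M$ is unitarily invariant and $\operatorname{tr}E_a=d/n$. The matrices $Z_a=(M^\dagger M)^{-1}E_a$ all satisfy $d\|Z_a\|^2_{\rm HS}=1+k(d^2-1)^2/(d-k)$. With $\tau=\omega=\mathbb 1/d$ we get $\Sigma=(M^\dagger M)^{-1}/n$, and (a)–(c) follow. Remark A.1 gives $\kappa$. The eigenvalues of $d^2\Sigma$ are $d$ and $d(\kappa-1)/(d^2-1)$, so $\mu<\kappa$.

*Reduced contrast.* Put $J=\sum_s1/\eta_s$, $w_s=1/(J\eta_s)$, $Z_{\pm|s}=\frac12(\mathbb 1\pm JP_s)$ and $\tau=\omega=\mathbb 1/2$. Then $\Sigma E_j=Z_j/2$ and $\|Z_j\|_\omega^2=1+J^2$ for all $j$, and $\sum_jA_j^2\propto\mathbb 1$. Thus (a)–(c) hold, with $\mu=2J\max_s(1/\eta_s)$.

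*Biased readout.* This device is axial about $(1,1,1)/\sqrt3$. By Remark A.2 we may take $w_s=1/3$, with $\omega$ and $\tau$ at Bloch coordinates $u$ and $z$ on this axis. The left-inverses are

$$
Z_{a|s}=Y_s+\frac{3(a-b)}{2\eta}P_s,\qquad a=\pm1,\qquad\frac13\sum_sY_s=\frac{\mathbb 1}2.
$$

By the minimax theorem we can minimise over the $Y_s$ at fixed $z$. The means of $Z$ conditional on the three settings average to $\tau$, so it is optimal to make each of them equal to $\tau$. What remains is

$$
\|\tau\|^2_\omega+\frac{3-(\sqrt3\,b+\eta z)^2}{\eta^2}\sum_s\|P_s/2\|^2_\omega,
$$

which is the expression in Eq. (5). At $u=0$ it is strictly concave in $z$, and its maximiser $z_*$ is nonzero when $b\ne0$. The derivative of the maximum with respect to $u$ is then $-2z_*\neq0$. Hence the device is unbalanced.

*Two poorly separated levels.* Let $(O_s)$ be an orthonormal basis of the traceless Hermitian matrices, with $O_1=(|0\rangle\langle0|-|1\rangle\langle1|)/\sqrt2$. Take $E_{\pm|s}=\frac12(\mathbb 1\pm\eta_sO_s)$, with $\eta_1=\eta$ and all other $\eta_s=1$.

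Every left-inverse obeys $O_1=\frac12w_1\eta\,(Z_{+|1}-Z_{-|1})$. At $\omega=\mathbb 1/d$ this forces $\|V\|_\infty\ge\operatorname{tr}V/d\ge d/\eta^2$. On the other hand, the choice $Z_{\pm|s}=\mathbb 1/d\pm O_s/(w_s\eta_s)$ gives $\eta^2\|V\|_\infty\to\|O_1\|_\omega^2/w_1$ as $\eta\to0$. Letting $w_1\to1$ and $\omega\to\frac12(|0\rangle\langle0|+|1\rangle\langle1|)$ yields $\limsup_{\eta\to0}\eta^2\kappa\le2$.
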